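# The cost of the quadratic term in sparse mixtures of local linear and quadratic approximations: a cube-root law for Gaussian designs in very high dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The MLLQA algorithm adds a quadratic term to the local linear approximation (LLA) of a concave penalty. We determine, up to logarithms, how many steps such a term costs. The design is Gaussian and standardized, with covariance eigenvalues in $[1/\kappa,2]$ and at most $s$ nonzero coefficients, all large. We assume $p\ge n^{16}$ and $s\kappa\log p\log n\le n$. We consider all randomized schemes made of one dense initial fit, such as ridge, followed by exact sparse fits. The penalties are separable and have curvature at least $q\le1$ on all but a small fraction of the variables. Consistent selection needs at least a constant times $\min\{s,\sqrt{\kappa q}\}/\log n$ steps, rounded down, and $O((1+\min\{s,\sqrt{\kappa q}\})\log n)$ steps suffice. For $q\ge 1/n$, the worst case is therefore $(nq)^{1/3}$ up to logarithmic factors. When $p\ge n^{36}$ is polynomial in $n$ and the tuning parameters are at least $n^{-4}$, MLLQA started from ridge needs $n^{1/3-o(1)}$ steps in a model where LLA reaches the oracle estimator in two.

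**RÉSUMÉ.** Nous étudions les schémas formés d'un ajustement initial dense, puis d'ajustements parcimonieux dont les pénalités séparables ont une courbure au moins $q\in[1/n,1]$ sur presque toutes les variables. Sur une classe de modèles gaussiens à signaux forts avec $p\ge n^{16}$, la sélection consistante demande au pire $(nq)^{1/3}$ itérations, à des facteurs logarithmiques près, et ce nombre suffit.

**KEYWORDS:** Variable selection, SCAD penalty, LLA and MLLQA algorithms, oracle property, lower bounds.

**MOTS-CLÉS :** Sélection de variables, pénalité SCAD, algorithmes LLA et MLLQA, propriété oracle, bornes inférieures.

## 1. Introduction

Concave penalties such as SCAD [4] remove the bias of the Lasso, at the price of a nonconvex criterion. In practice the criterion is replaced by a sequence of convex problems. It then matters how many of these problems must be solved before the relevant variables are found.

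Fan and Li [4] used a local quadratic approximation (LQA) of the penalty, which Hunter and Li [6] stabilized by a perturbation. Zou and Li [18] used a local linear approximation (LLA) and showed that one step gives the oracle property when $p$ is fixed.

Sidi Zakari, Mkhadri and N'Guessan [13] combined the two. Each step of their MLLQA algorithm is a weighted elastic net. The quadratic term is meant to help when $p>n$ and the predictors are correlated, and in that case they start from ridge. Their one-step oracle property, however, is proved for fixed $p$.

For LLA the high dimensional theory now exists. Under suitable design and signal conditions, the oracle estimator is reached after a bounded number of steps [5], or after $O(\log s)$ steps with a smaller penalty level [17]. For the adaptive elastic net, the oracle property holds when $p$ grows more slowly than $n$ and the ridge weight is small [19].

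In this paper, we show that no few-step theorem holds for MLLQA under comparable conditions, and that no other choice of weights can give one while the iterates stay sparse and the quadratic term keeps its size. We work with the Gaussian models of Section 2.1, which have strong signals and $p\ge n^{16}$. The number of steps is governed by $\min\{s,\sqrt{\kappa q}\}$, where $q$ is the curvature put on the bulk of the variables.

The closest lower bounds that we know concern other ways of accessing the data.

- Nesterov's chain function [10] gives $\sqrt\kappa$ for gradient methods. Woodworth and Srebro [16] handle randomized methods and proximal steps on the terms of a sum, using random directions and flat regions. We borrow the chain and both devices.
- Kornowski and Shamir [8] prove that deterministic methods need about $\gamma^{-2/3}$ matrix-vector products for matrix games with margin $\gamma$. At $\gamma=n^{-1/2}$ this has our exponent $1/3$.
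- Celentano, Montanari and Wu [2] bound the error of first order methods under independent designs. Kelner et al. [7] bound the sample size needed by the preconditioned Lasso.

None of these results covers adaptive sequences of exact penalized fits to all the data. A single such fit solves our problem when $q=0$, so the proof has to measure how far one fit can travel along the chain. It must also deal with a ridge start, which depends on every column.

Section 2 defines the models and the schemes. Section 3 proves the lower and upper bounds. Section 4 applies the lower bound to MLLQA, and Section 5 concludes.

## 2. Models and approximation schemes

In this Section, we fix the statistical setting and a class of algorithms that contains MLLQA. The letter $C$ denotes absolute constants, $n$ is large, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1. Sparse regression with correlated predictors

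Let $y=X\beta+\varepsilon$, where the $n$ rows of $X$ are independent $N(0,\Sigma)$ and $\varepsilon\sim N(0,I_n)$ is independent of $X$. We write $X_j$ for the columns and $\mathcal A$ for the support of $\beta$. For an integer $s\ge1$ and $\kappa\ge1$, the class $\mathcal P(s,\kappa)$ is defined by two conditions.

(A.1). $\Sigma$ has unit diagonal and $\kappa^{-1}I\preceq\Sigma\preceq 2I$.

(A.2). $|\mathcal A|\le s$, and $\theta\le|\beta_j|\le n$ for $j\in\mathcal A$, where $\theta=10^3\sqrt\kappa$.

Throughout, we assume
$$p\ge n^{16},\qquad s\kappa\le h:=\frac{n}{\log p\,\log n}. \tag{1}$$

We use the following standard fact [14]. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$.

### 2.2. Local approximation schemes

The SCAD derivative $J'_\lambda(x)$ equals $\lambda$ on $[0,\lambda]$ and $(3.7\lambda-x)_+/2.7$ for $x>\lambda$. The MLLQA step [13] is
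$$\beta^{(k+1)}=\operatorname*{argmin}_b\Big\{\frac12\|y-Xb\|^2+n\sum_jJ'_\lambda(|\beta^{(k)}_j|)|b_j|+\frac n2\sum_j\frac{J'_\lambda(|\beta^{(k)}_j|)+\tau_0}{|\beta^{(k)}_j|+\tau_0}\,b_j^2\Big\}. \tag{2}$$
LLA omits the last sum. Whatever $\tau_0>0$ is, the quadratic weight in (2) is at least $1$ when $|\beta_j^{(k)}|\le\lambda$.

**Definition 2.1.** Let $0<q\le1$. A *$q$-scheme* with $T$ steps proceeds as follows.

1. It receives $y$ and $\Gamma=XX^\top$, chooses a unit vector $e\in\mathbb R^n$, and receives $g=X^\top e$.
2. At each step it chooses $w\in\mathbb R^n$, a set $\mathcal E$ of exceptional variables, and strongly convex functions $\phi_j:\mathbb R\to\mathbb R$. For $j\notin\mathcal E$, the function $\phi_j(x)-qx^2/2$ must be convex. It receives
$$b=\operatorname*{argmin}_{b'}\Big\{\frac12\|w-Xb'\|^2+n\sum_j\phi_j(b'_j)\Big\}, \tag{3}$$
the residual $v=w-Xb$, and the columns $X_j$ with $b_j\ne0$ or $j\in\mathcal E$.
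3. It outputs a set $\hat{\mathcal A}$.

Every choice is an arbitrary measurable, possibly randomized, function of what has been received. A run is *sparse* if every $\mathcal E$, the support of every $b$, and $\hat{\mathcal A}$ have at most $N=p/n^{14}$ elements.

The first item provides either the marginal correlations or a ridge estimate $X^\top(\Gamma+\gamma I)^{-1}y$. Since $N\ge n^2$, a sparse run may select far more than $n$ variables. The curvature on $\mathcal E$ may be arbitrarily small.

Let $\psi_j$ be the convex conjugate of $n\phi_j$. It is differentiable. The optimality conditions of (3) say that $b_j=\psi_j'(X_j^\top v)$ and that $v$ minimizes
$$\Phi(v)=\frac12\|v-w\|^2+\sum_j\psi_j(X_j^\top v). \tag{4}$$
Put $I_j=n\,\partial\phi_j(0)$, a compact interval. We call $j$ *inactive* at $v$ if $X_j^\top v\in I_j$, which is equivalent to $\psi_j'(X_j^\top v)=0$.

**Lemma 2.2.** *Let $F$ be differentiable and $1$-strongly convex, let $\mathcal C$ be nonempty, closed and convex, and let $B\cap\mathcal E=\emptyset$. Let $v$ and $v'$ minimize $F$ and $F+\sum_{j\in B}\psi_j(X_j^\top\cdot)$ over $\mathcal C$. Put $d(u)^2=\sum_{j\in B}\operatorname{dist}(X_j^\top u,I_j)^2$. Then*
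$$\|v'-v\|\le\frac{d(v)}{2\sqrt{nq}},\qquad \|v'-v\|\le\frac{\|X_B\|\,d(v')}{nq}. \tag{5}$$

**Proof of Lemma 2.2.** Let $b_j=\psi'_j(X_j^\top v')$ for $j\in B$. Adding the two variational inequalities gives
$$\|v'-v\|^2\le\sum_{j\in B}b_jX_j^\top(v-v').$$
Strong convexity of $\phi_j$ gives $b_j(X_j^\top v'-c)\ge nqb_j^2$ for every $c\in I_j$.

Take $c$ nearest to $X_j^\top v$. The sum is then at most $\|b\|d(v)-nq\|b\|^2\le d(v)^2/(4nq)$, which is the first bound. Taking $c$ nearest to $X_j^\top v'$ gives $\|b\|\le d(v')/(nq)$, and the second bound follows by Cauchy–Schwarz. ■

## 3. Number of steps of a mixed scheme

In this Section, we bound the number of steps from below and from above.

### 3.1. Lower bound

Put $\rho=q/100$ and $K=\lfloor\min\{s/2,\sqrt{\kappa q}/10\}\rfloor$, and suppose $K\ge1$. Take independent $N(0,I_n)$ vectors $\zeta_0,\dots,\zeta_{K-1},\xi_1,\dots,\xi_K$, and let $\zeta_K=0$. The relevant predictors form $K$ strongly correlated pairs. The pair of *level* $i$ is
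$$X_i^\pm=c_i\xi_i\pm\sqrt\rho\,(\zeta_{i-1}-\zeta_i),\qquad\text{with coefficients }\pm\theta. \tag{6}$$
Here $c_i^2=1-2\rho$ for $i<K$, and $c_K^2=1-\rho$. All other columns are independent $N(0,I_n)$. The sum $X\beta$ telescopes, so $y=2\theta\sqrt\rho\,\zeta_0+\varepsilon$.

This model belongs to $\mathcal P(s,\kappa)$. Indeed, the sums $(X_i^++X_i^-)/\sqrt2$ contribute the eigenvalues $2c_i^2\in[1,2]$. The differences contribute eigenvalues in $[2\rho/K^2,8\rho]\subset[1/\kappa,2]$, because the difference matrix has norm at most $2$ and its inverse has norm at most $K$. By (1), we also have $K^3\le n$ and $q\ge1/n$.

**Theorem 3.1.** *Assume (1), $0<q\le1$ and*
$$1\le T\le\frac{\min\{s,\sqrt{\kappa q}\}}{50\log n}.$$
*Permute the variables of model (6) uniformly at random. Then every $q$-scheme with $T$ steps satisfies*
$$P\big(\text{the run is sparse and }|\hat{\mathcal A}\cap\mathcal A|>|\mathcal A|/2\big)\le Cn^{-1/6}.$$
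*In particular, for each scheme this bound holds in some fixed model of $\mathcal P(s,\kappa)$.*

**Proof of Theorem 3.1.** By conditioning on its random seed, we may take the scheme deterministic. Put $L=\lceil2\log n\rceil$ and $k_\ell=1+\ell L$, so that $k_T\le K/2$. We show that step $\ell$ reaches no level above $k_\ell$.

*Step 1. Two auxiliary sets.* Independently of the run, draw disjoint uniform sets $\mathcal T$ and $\mathcal M$ of irrelevant variables, of sizes $m=n^5$ and $M=n^{13}$. Put $\mathcal U=\mathcal A\cup\mathcal T$, and let $\mathcal O$ be the complement of $\mathcal U\cup\mathcal M$.

Say that a run *meets* a set if one of its supports, one of its exceptional sets or its output does. The probability that the run is sparse and meets $\mathcal T\cup\mathcal M$ is at most
$$\frac{(2T+1)N(m+M)}{p-2K}\le \frac{CT}{n}.$$

Define the *reduced run* by keeping the initial information $(y,\Gamma,g)$ and deleting the variables of $\mathcal M$ from every step. A run that does not meet $\mathcal M$ equals the reduced run. It therefore suffices to bound the probability of the event

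$\mathcal B$: the reduced run does not meet $\mathcal T$, and its output contains a variable of level above $k_T$.

This event depends on $X_{\mathcal M}$ only through $\Gamma$ and $g_{\mathcal M}$.

*Step 2. Decoupling the initial fit.* The matrix $W=X_{\mathcal M}X_{\mathcal M}^\top$ has a $C^1$ Wishart density $f$, with $\nabla\log f=\frac12\{(M-n-1)W^{-1}-I\}$. For a unit vector $x$, we have $1/(x^\top W^{-1}x)\sim\chi^2_{M-n+1}$ [9]. Hence $(M-n-1)x^\top W^{-1}x$ has mean $1$ and variance $2/(M-n-3)$.

Fix $H\succeq0$. Integrating along the segment from $0$ to $H$, and then diagonalizing $H$, gives
$$d_{TV}(W,W+H)\le\tfrac12E|\langle\nabla\log f,H\rangle|\le\operatorname{tr}H/\sqrt M .$$

Now $\Gamma=X_{\mathcal O}X_{\mathcal O}^\top+X_{\mathcal U}X_{\mathcal U}^\top+W$. Condition on the positions, $y$, $X_{\mathcal M^c}$ and $\Gamma$. By rotation invariance, $g_{\mathcal M}$ is uniform on the sphere of squared radius $(e^\top\Gamma e-\|g_{\mathcal M^c}\|^2)_+$.

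Replace $\Gamma$ by $X_{\mathcal O}X_{\mathcal O}^\top+W$, and generate $e$, $g_{\mathcal M^c}$ and $g_{\mathcal M}$ by the same rules. This changes $P(\mathcal B)$ by at most $n(m+2K)/\sqrt M\le Cn^{-1/2}$. We work under the modified law from now on.

Let $\mathcal F$ be generated by the sets $\mathcal O,\mathcal M,\mathcal U$, by $y$, $X_{\mathcal O}$ and $\Gamma$, and by the direction of $g_{\mathcal M}$. It determines $e$. Write $u^\perp=u-(e^\top u)e$. Given $\mathcal F$, the following three objects are independent:

- the positions of the relevant variables inside $\mathcal U$, which are uniform;
- the components along $e$ of the $\zeta_i$, the $\xi_i$ and the columns of $\mathcal T$;
- the components of the same vectors orthogonal to $e$.

Indeed, $\zeta_0$ is an isotropic Gaussian vector given $y$, and the other vectors are independent of $\mathcal F$.

Let $\mathcal G_k$ be generated by $\mathcal F$, the vector $g_{\mathcal U}$, the positions of the levels $\le k$, and $\zeta_i^\perp,\xi_i^\perp$ for $i\le k$. It determines the initial information and the columns of level $\le k$. The vectors $\xi_{k+1}^\perp$ and $\zeta_{k+1}^\perp$ keep their Gaussian law given $\mathcal G_k$.

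Let $k\ge1$, and let $J$ be the position of one of the two variables of level $k+1$. For any $\mathcal G_k$-measurable set $Z\subset\mathcal U$ with $|Z|\le z$, we claim that
$$P(J\in Z,\ g_J^2\le\log n)\le nz/m. \tag{7}$$
Given $\mathcal F$, the components along $e$ of the relevant columns are Gaussian with precision matrix $\Sigma_{\mathcal A\mathcal A}^{-1}+\beta_{\mathcal A}\beta_{\mathcal A}^\top$. Its diagonal is at most $\kappa+\theta^2\le n$. So the density of $g_J$ given the other components is at most $\sqrt{n/2\pi}$. On $\{x^2\le\log n\}$, this is at most $n$ times the standard normal density.

If $g_J$ is replaced by an independent standard normal, then $(J,g_J)$ is exchangeable with the $m$ corresponding pairs from $\mathcal T$. Exchanging them leaves $Z$ unchanged, so $J\in Z$ has probability at most $z/(m+1)$. This proves (7).

*Step 3. A convex set of residuals.* Put $D=n^3$, $t_0=\sqrt{2\log n}$ and $t=1.7\sqrt{\log n}$. For large $n$, we have $t\ge1.1\,t_0+1$.

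Fix the choices $(w,\mathcal E,\phi_j)$ of one step. For $v\in\mathbb R^n$, write $a=e^\top v$ and $r=\|v^\perp\|$. Call $j\in\mathcal U$ *safe at $v$* if
$$j\notin\mathcal E\quad\text{and}\quad[ag_j-tr,\ ag_j+tr]\subset I_j .$$
Let $\mathcal C$ be the closed convex hull of the points at which at most $D$ variables of $\mathcal U$ are unsafe. It does not depend on which members of $\mathcal U$ are relevant.

Safety is a closed convex condition on $(a,r)$, and it is preserved when $r$ decreases. Also, $a$ is linear and $r$ is convex in $v$. Carathéodory's theorem in the plane therefore shows that at most $3D$ variables are unsafe at any point of $\mathcal C$.

When $\mathcal C\neq\emptyset$, define
$$Z_0=\{j\in\mathcal U:\ j\in\mathcal E,\ \text{ or }\ (e^\top v)g_j\notin I_j\text{ for some }v\in\mathcal C\}.$$
Choose a witness $v\in\mathcal C$ for each $j\in Z_0$. Every $j\in Z_0$ is unsafe at the witness with the smallest $e^\top v$ or at the one with the largest. Hence $|Z_0|\le6D$.

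*Step 4. An ideal run.* We feed the scheme answers such that the choices of step $\ell$ are $\mathcal G_{k_{\ell-1}}$-measurable. The ideal run stops if $\mathcal C=\emptyset$.

Otherwise, for $k_{\ell-1}\le k\le K$, let $\Phi_k$ be (4) with the sum restricted to $\mathcal O$ and the levels $\le k$. Let $v^k$ minimize $\Phi_k$ over $\mathcal C$, and put $r_k=\|(v^k)^\perp\|$. Then $v^k$ is $\mathcal G_k$-measurable.

The ideal answer has residual $v^{k_\ell}$. Its coefficients are $\psi'_j(X_j^\top v^{k_\ell})$ on $\mathcal O$ and the levels $\le k_\ell$, and zero elsewhere. It includes the required columns among those variables. It is $\mathcal G_{k_\ell}$-measurable, as needed.

With probability at least $1-Cn^{-1/6}$, the following hold for all steps $\ell$ of the ideal run and all $k_{\ell-1}\le k<K$.

(E1). The $\zeta_i$, the columns of $\mathcal T$ and the matrix $X_{\mathcal A}$ have norm at most $2\sqrt n$.

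(E2). Both variables of level $k+1$ are safe at $v^k$ and lie outside $Z_0$.

(E3). The inner products of $(v^k)^\perp$ with $\zeta_{k+1}$ and with $c_{k+1}\xi_{k+1}\mp\sqrt\rho\,\zeta_{k+1}$ are at most $t_0r_k$ in modulus.

(E4). If $\mathcal E\cap\mathcal T=\emptyset$, then every $v$ at which all of $\mathcal T$ is inactive belongs to $\mathcal C$.

(E5). If the ideal output has at most $2K$ elements in $\mathcal U$, it contains no level above $k_T$.

Event (E1) follows from the Gaussian norm bound. Event (E3) fails with probability at most $3KT/n$, by conditioning on $\mathcal G_k$. At levels $\ge2$, $g_J$ is standard normal. So (7) with $z=9D$ shows that (E2) or (E5) fails with probability at most
$$2Kn^{-1/2}+18K(T+1)/n .$$

For (E4), suppose that $\mathcal E\cap\mathcal T=\emptyset$, that all of $\mathcal T$ is inactive at $v$, and that more than $D$ variables are unsafe at $v$. At least $D/3$ members of $\mathcal T$ are then unsafe on the same side. By symmetry, say that
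$$B=\{j\in\mathcal T:\ ag_j+tr>\max I_j\}$$
has at least $D/3$ elements. Inactivity gives $X_j^\top v^\perp<tr$ on $B$, and in particular $r>0$.

Take a net of the unit sphere of $e^\perp$ with mesh $1/(2\sqrt n)$ and at most $(5\sqrt n)^n$ points. On (E1), some net point $u$ satisfies $X_j^\top u\le t+1$ for all $j\in B$.

Condition on $\mathcal G_K$. As $(a,r)$ varies, $B$ takes at most $3m^2$ values, since it is determined by an arrangement of $m$ lines. For fixed $u$, the $X_j^\top u$ with $j\in\mathcal T$ are independent standard normals. Each exceeds $t+1$ with probability at least $n^{-3/2}$. Thus (E1) holds and (E4) fails with probability at most
$$6Tm^2(5\sqrt n)^n\exp(-n^{3/2}/3).$$
Since $T\le K\le n^{1/3}$, all these bounds sum to at most $Cn^{-1/6}$.

*Step 5. One step crosses at most $L$ levels.* Assume (E1)–(E3). Fix $\ell$, write $k_*=k_{\ell-1}$, and put $\Delta_k=\|v^k-v^{k-1}\|$ for $k>k_*$.

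For $k_*<k<K$, (E1) and (E3) at index $k-1$ give
$$|\zeta_k^\top(v^k)^\perp|\le t_0r_{k-1}+2\sqrt n\,\Delta_k\le t_0r_k+3\sqrt n\,\Delta_k .$$
Let $j$ have level $k+1$. By (6), (E3) and $\sqrt\rho\le0.1$,
$$|X_j^\top v^k-g_j\,e^\top v^k|\le1.1\,t_0r_k+3\sqrt{n\rho}\,\Delta_k .$$
Since $j$ is safe at $v^k$, it follows that
$$\operatorname{dist}(X_j^\top v^k,I_j)\le\big(0.3\sqrt{nq}\,\Delta_k-r_k\big)_+ . \tag{8}$$
The first bound of (5) now gives $\Delta_{k+1}\le\frac{0.3\sqrt2}{2}\Delta_k\le\Delta_k/4$.

It remains to compare $\Delta_k$ with $r_k$. The variables of level above $k_*$ lie outside $Z_0$. Hence they satisfy $\operatorname{dist}(X_j^\top v,I_j)\le|X_j^\top v^\perp|$ for every $v\in\mathcal C$. Apply the first bound of (5) to level $k_*+1$, and the second to the levels $k_*+1,\dots,k_\ell$. With (E1), we get
$$\Delta_{k_*+1}\le r_{k_*}/\sqrt q,\qquad\|v^{k_\ell}-v^{k_*}\|\le4r_{k_\ell}/q .$$
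The second inequality gives $r_{k_*}\le5r_{k_\ell}/q$. Using $q\ge1/n$, we obtain
$$0.3\sqrt{nq}\,\Delta_{k_\ell}\le0.3\sqrt n\;4^{1-L}\,r_{k_*}\le6n^{3/2}4^{-L}r_{k_\ell}\le r_{k_\ell}.$$

By (8), level $k_\ell+1$ is inactive at $v^{k_\ell}$, so $\Delta_{k_\ell+1}=0$. Applying (8) repeatedly shows that all levels above $k_\ell$ are inactive at $v^{k_\ell}$, and that $v^K=v^{k_\ell}$.

*Step 6. Comparison of the runs.* Assume (E1)–(E5), and suppose that the reduced run does not meet $\mathcal T$. If it agrees with the ideal run before step $\ell$, it makes the same choices at step $\ell$.

All of $\mathcal T$ is inactive at its residual $v$. So $v$ is the unconstrained minimizer of $\Phi_K$, and $v\in\mathcal C$ by (E4). Hence $v=v^K=v^{k_\ell}$. The levels above $k_\ell$ are inactive by Step 5 and are not exceptional by (E2). The two answers therefore agree.

By induction the outputs agree. This common output avoids $\mathcal T$, so (E5) applies and $\mathcal B$ does not occur. ■

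### 3.2. Upper bound

**Theorem 3.2.** *Assume (1) and $0<q\le1$. There is a $q$-scheme, depending on $s$ and $\kappa$, with at most*
$$\min\big\{s,\ C(1+\sqrt{\kappa q})\log n\big\}$$
*steps, whose run is sparse and returns $\hat{\mathcal A}=\mathcal A$ with probability tending to one, uniformly over $\mathcal P(s,\kappa)$.*

The ingredients are known. The first scheme applies Clarkson's constraint generation argument [3] to the square-root Lasso [1]. The second restarts the proximal method of multipliers [12].

**Proof of Theorem 3.2.** With probability tending to one, we have $\|\varepsilon\|\le2\sqrt n$ and the two facts below.

First, $\|X_B\|\le4\sqrt{n\log p}$ for all $|B|\le n$, by the Gaussian norm bound and a union bound. Consequently, for every $v$,
$$\#\{j:\ |X_j^\top v|>4\sqrt{\log p}\,\|v\|\}<n. \tag{9}$$

Second, Theorem 1 of [11] and (A.1) give, for all $z$,
$$\|Xz\|\ge\tfrac14\sqrt{n/\kappa}\,\|z\|-9\sqrt{\log p}\,\|z\|_1 .$$
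Put $\nu=16\sqrt{\log p}$ and $z=b-\beta$. Since $\|b\|_1-\|\beta\|_1\ge\|z\|_1-2\sqrt s\|z\|$, assumption (1) yields, for all $b$,
$$\tfrac12\|Xz\|+\nu(\|b\|_1-\|\beta\|_1)\ge\tfrac1{10}\sqrt{n/\kappa}\,\|z\|. \tag{10}$$

It suffices to find $b$ with $\|b-\beta\|\le300\sqrt\kappa$, because then $\mathcal A=\{j:|b_j|>\theta/2\}$. We use whichever of the following schemes is shorter.

*A scheme with $s$ steps.* Let $G(b)=\|y-Xb\|+\nu\|b\|_1$. Let $B$ be the set of variables selected so far, whose columns are known. By duality,
$$\min_{\operatorname{supp}b\subset B}G(b)=\max\{u^\top y:\ \|u\|\le1,\ |X_j^\top u|\le\nu\text{ for }j\in B\}.$$
Take a maximizer $u$, and make a step with $w=u$ and $n\phi_j(x)=\nu|x|/2+np^2x^2/2$.

The residual satisfies $\|v\|\le1$. Since $\|X\|^2\le32p\log p$, we also have $|X_j^\top(u-v)|\le\|X\|^3/(np^2)\le1$. So every $j$ with $|X_j^\top u|>\nu$ is selected. By (9), fewer than $n$ variables are selected.

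If a step adds no member of $\mathcal A$ to $B$, then $|X_j^\top u|\le\nu$ on $\mathcal A$, and hence $u^\top y\le G(\beta)$. If every step adds one, then $\mathcal A\subset B$ after $s$ steps. In both cases the minimizer $b$ of $G$ on the final set $B$ has $G(b)\le G(\beta)$. This implies $\|Xz\|+\nu(\|b\|_1-\|\beta\|_1)\le2\|\varepsilon\|$, and (10) gives $\|z\|\le40\sqrt\kappa$.

*A scheme with $C(1+\sqrt{\kappa q})\log n$ steps.* A larger curvature is always allowed, so we may assume $\kappa q\ge1$. Suppose that $\|b_0-\beta\|\le r$, with $r\ge300\sqrt\kappa$. Put $R=r\sqrt{nq}$ and $\bar k=\lceil140\sqrt{\kappa q}\rceil$, so that $\bar k\|\varepsilon\|\le R$. Starting from $v_0=0$, compute for $i\le\bar k$
$$b_i=\operatorname*{argmin}_b\Big\{\tfrac12\|y+v_{i-1}-Xb\|^2+\nu R\|b\|_1+\tfrac{nq}2\|b-b_{i-1}\|^2\Big\},\qquad v_i=y+v_{i-1}-Xb_i .$$

Let $z_i=b_i-\beta$, so that $Xz_i=\varepsilon+v_{i-1}-v_i$. Taking the inner product of the optimality condition with $z_i$ gives
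$$\nu R(\|b_i\|_1-\|\beta\|_1)\le\varepsilon^\top v_i+\tfrac12(\|v_{i-1}\|^2-\|v_i\|^2)+\tfrac{nq}2(\|z_{i-1}\|^2-\|z_i\|^2).$$
Let $V=\max_{i\le\bar k}\|v_i\|$, and let $\bar z_k$ be the average of $z_1,\dots,z_k$. Then $k\|X\bar z_k\|=\|k\varepsilon-v_k\|\le R+V$. Summing over $i\le k$, and using convexity and (10), we get
$$\tfrac12\|v_k\|^2+\tfrac{kR}{10}\sqrt{n/\kappa}\,\|\bar z_k\|\le R^2+\tfrac32RV\qquad(k\le\bar k).$$
This gives first $V\le4R$, and then $\|\bar z_{\bar k}\|\le70r\sqrt{\kappa q}/\bar k\le r/2$.

Start from $b_0=0$ and $r=n^{3/2}$. Restart from the averaged iterate with $r$ halved, until $r<300\sqrt\kappa$. This takes at most $3\log n$ rounds. A variable enters at step $i$ only if $|X_j^\top v_i|>\nu R\ge4\sqrt{\log p}\,\|v_i\|$. By (9), each step adds fewer than $n$ variables, so all supports have at most $n^2\le N$ elements. ■

**Corollary 3.3.** *Let $p\ge n^{16}$ and $1/h\le q\le1$. On every class $\mathcal P(s,\kappa)$ with $s\kappa\le h$, some $q$-scheme with sparse runs selects consistently in at most $C(hq)^{1/3}\log n$ steps. On one of these classes, no such scheme does so with $1\le T\le(hq)^{1/3}/(100\log n)$ steps.*

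**Proof of Corollary 3.3.** We always have $\min\{s,\sqrt{\kappa q}\}^3\le s\kappa q\le hq$, so Theorem 3.2 gives the first claim. For the second, apply Theorem 3.1 with $s=\lfloor(hq)^{1/3}\rfloor$ and $\kappa=s^2/q$. ■

## 4. Statistical study of the MLLQA iterates

In this Section, we compare MLLQA with LLA. Sparsity of the iterates is proved here, so it is no longer an assumption.

**Theorem 4.1.** *Let $p\ge n^{36}$ and $s=\lfloor h^{1/3}\rfloor\ge50\log n$. Consider model (6) with $q=1$ and $\kappa=s^2$. Let $\beta^{(0)}$ be zero, or a ridge estimate whose parameter $\gamma\ge0$ is any function of $(y,XX^\top)$.*

*(a) Fix $\lambda,\tau_0\ge n^{-4}$. With probability at least $1-Cn^{-1/6}$, at least half of the relevant variables have coefficient zero in all the MLLQA iterates $\beta^{(k)}$ with $1\le k\le s/(50\log n)$.*

*(b) Let $\lambda=2\sqrt{\log p/n}$. With probability tending to one, the first LLA iterate has support $\mathcal A$, and the second is the least squares estimator on $\mathcal A$.*

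When $p$ is polynomial in $n$, the number of steps in (a) has order $n^{1/3}/(\log n)^{5/3}$.

REMARK. — By a union bound, (a) holds simultaneously over any fixed grid of $o(n^{1/6})$ admissible pairs $(\lambda,\tau_0)$. Cross validation over such a grid therefore does not help. There is no conflict with the oracle theorems of [13], in which $p$ is fixed.

**Proof of Theorem 4.1.** With probability at least $1-C/n$, we have $\|y\|\le n$ and $XX^\top\succeq pI/4$. Then $\|\beta^{(0)}\|\le2n/\sqrt p<\lambda$.

(a) The iteration (2) is a $1$-scheme with $\mathcal E=\{j:|\beta_j^{(k)}|>\lambda\}$. This set is empty at the first step, and later lies in the previous support. Outside $\mathcal E$, the linear weight is $\lambda$ and the quadratic weight is at most $(\lambda+\tau_0)/\tau_0$.

We count the irrelevant variables outside $\mathcal E$ that one step selects. They satisfy $|X_j^\top v|>n\lambda$, so we may assume $v\ne0$. Put $\delta=n^{-15}$.

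Those with $|X_j^\top v|\le n\lambda+\delta\|v\|$ lie in two slabs of width $\delta$, whose total Gaussian measure is at most $\delta$. Slabs have VC dimension $O(n)$. The VC inequality and bounded differences [14] show that, with probability at least $1-e^{-n}$, the number of irrelevant columns in every slab exceeds its mean by at most $C\sqrt{np}$. So there are at most $2p/n^{15}$ such variables.

Each of the others satisfies
$$b_jX_j^\top v\ge\delta\|v\|\frac{\lambda\tau_0}{\lambda+\tau_0}\ge\frac{\|v\|}{2n^{19}} .$$
All the terms $b_jX_j^\top v$ are nonnegative, and their sum is $v^\top(y-v)\le n\|v\|$. So there are at most $2n^{20}\le p/n^{15}$ of these variables.

Including the relevant variables, each step adds at most $4p/n^{15}$ new ones. Take for $\hat{\mathcal A}$ the union of all the supports. The run is then sparse, and Theorem 3.1 applies. MLLQA commutes with permutations of the variables, so the conclusion holds for every ordering.

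(b) The first LLA step is the Lasso. We use the primal-dual witness argument of [15]. With probability tending to one, $\hat\Sigma=X_{\mathcal A}^\top X_{\mathcal A}/n\succeq I/(2\kappa)$ and $\|X_{\mathcal A}^\top\varepsilon\|_\infty\le n\lambda$. Put
$$\tilde b=\beta_{\mathcal A}+\hat\Sigma^{-1}\big(X_{\mathcal A}^\top\varepsilon/n-\lambda\operatorname{sign}\beta_{\mathcal A}\big).$$
By (1), $\|\tilde b-\beta_{\mathcal A}\|\le4\kappa\lambda\sqrt s=o(\theta)$. Thus $\tilde b$ has the signs of $\beta_{\mathcal A}$, and its entries exceed $3.7\lambda$ in modulus.

Its residual $v$ satisfies $\|v\|^2\le\|\varepsilon\|^2+2n\lambda^2\kappa s=(1+o_P(1))n$, and is independent of the irrelevant columns. With probability tending to one,
$$\max_{j\notin\mathcal A}|X_j^\top v|\le\sqrt{3\log p}\,\|v\|<n\lambda .$$
So $\tilde b$, completed by zeros, is the unique Lasso solution.

The second step puts no penalty on $\mathcal A$ and weight $\lambda$ elsewhere. The same bound holds for the least squares residual on $\mathcal A$. Hence the least squares estimator on $\mathcal A$ is the unique solution of that step. ■

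## 5. Conclusion

For the Gaussian models of Section 2.1, a quadratic term of size $q\ge1/n$ costs a sparse scheme $(nq)^{1/3}$ steps in the worst case, up to logarithmic factors. MLLQA has $q=1$ for every value of $\tau_0$. Its one-step oracle property therefore does not extend from a ridge start to these models, even with $n^{1/3-o(1)}$ steps, under the conditions of Theorem 4.1 and with $p$ polynomial in $n$.

The lower bound needs $p$ to be a large power of $n$, and we have not optimized the exponents $16$ and $36$. It allows only one dense fit, so it does not cover algorithms whose iterates stay dense, such as the perturbed LQA. We leave open the case of $p$ comparable to $n$ and the exact logarithmic factors.
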